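# A Note on the Proof of Fisher Consistency for Margin-based Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin (2002) showed that if a loss $V$ satisfies $V(z)<V(-z)$ for $z>0$ and has a nonzero derivative at the origin, then every minimizer of $EV[Yf(\mathbf X)]$ has the sign of the Bayes rule. We prove this theorem in a few lines from one identity, which writes the conditional risk as a positive multiple of $V$ plus an even function. The proof works directly with the expected loss. It needs no reduction to pointwise minimization and no separate treatment of the two classes. The same method gives a short proof of Lin's bound on the excess generalization error, without its convexity assumption.

Key Words: Bayes rule, Fisher consistency, label noise, margin, nonconvex loss.

## 1 Introduction

Let $(\mathbf X,Y)$ be a random pair with label $Y\in\{-1,1\}$, and let $p(\mathbf x)=P(Y=1\mid \mathbf X=\mathbf x)$. Following Lin (2002), we assume $p(\mathbf X)\ne1/2$ a.s., and we discard the exceptional null set. Put

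$$s=\operatorname{sign}(2p-1),\qquad w=|2p-1|>0,\qquad m=\min(p,1-p),$$

with the argument $\mathbf X$ suppressed. Thus $s$ is the Bayes rule, $m$ is its conditional error probability, and $w+2m=1$. A rule $\phi$ has generalization error $R(\phi)=P\{\phi(\mathbf X)\ne Y\}$, and $R^*=R(s)$. Given a Borel function $V:\mathbb R\to\mathbb R$, the risk of a measurable function $f$ is $L(f)=EV[Yf(\mathbf X)]$. The loss is called Fisher consistent if every minimizer of $L$ has sign $s$ a.s.

The main theorem of Lin (2002), his Theorem 3.1, establishes this property with no convexity, monotonicity, or continuity away from the origin. Zhang (2004) and Bartlett, Jordan, and McAuliffe (2006) gave quantitative relations between $L$ and $R$. The latter authors showed that a convex loss is classification-calibrated, a closely related property, exactly when $V'(0)$ exists and is negative. Charoenphakdee, Lee, and Sugiyama (2019) characterized calibration when $V(z)+V(-z)$ is constant. Neither characterization covers Lin's class of losses, and his own proof is the simplest earlier one that we know for that class.

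All of these works minimize the conditional risk separately at each $\mathbf x$. We avoid that step by viewing $Y$ as a noisy copy of $s$ and changing the minimizer on whole sets. The noisy-copy view appears in Ghosh, Manwani, and Sastry (2015), who use identity (1) below in the case where $V(z)+V(-z)$ is constant. Patrini, Nielsen, Nock, and Carioni (2016) also separate out the even part of a margin-based loss. The ideas of reflecting the minimizer and differentiating at zero are Lin's.

Section 2 states the theorem and the identity, and section 3 gives the bound on the generalization error. Section 4 compares our argument with the original. The proofs, which rely on none of the cited results, are in section 5.

## 2 Fisher consistency of margin-based losses

Every function $f$ can be written as $f=su$, and $f$ has the correct sign exactly where $u>0$. Given $\mathbf X$, the margin $Yf$ equals $u$ with probability $w+m$ and $-u$ with probability $m$. Hence

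$$E[V(Yf)\mid\mathbf X]=w\,V(u)+m\,\{V(u)+V(-u)\}. \tag{1}$$

The second term is even in $u$, so neither a reflection nor a derivative at zero can detect it. These are the two operations that occur in Lin's assumptions:

1. $V(z)<V(-z)$ for every $z>0$.
2. $V$ is differentiable at $0$, and $V'(0)\neq0$.

By a global minimizer we mean a function $\bar f$ of finite risk with $L(\bar f)\le L(f)$ whenever the expectation $L(f)$ is defined. It need not be unique.

**Theorem 2.1** (Lin, 2002, Theorem 3.1) *Under assumptions 1 and 2, every global minimizer $\bar f$ of $L$ satisfies $\operatorname{sign}(\bar f)=\operatorname{sign}(p-1/2)$ a.s. In particular, $\bar f\ne0$ a.s.*

**Remark 2.1** *Finiteness of the minimum is implicit in the original statement. It is automatic when $V$ is bounded below, since $L(0)=V(0)$, and the theorem is false without it. For example, take $V(z)=-z$, $Y=1$, and $X$ uniform on $(0,1)$. The function equal to $1/x$ for $x<1/2$ and to $-1$ elsewhere has risk $-\infty$, yet has the wrong sign with probability $1/2$.*

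**Remark 2.2** *As in Lin (2002), $\bar f$ may take the values $\pm\infty$ when $V(\pm\infty)$ are defined. If it does so with positive probability, assumption 1 is understood to include $z=\infty$. This reading is forced: if $V(\infty)=V(-\infty)$, reversing the sign of the infinite values produces another minimizer. The proof is unchanged, with $0\cdot(\pm\infty)=0$, because both terms of (1) are a.s. finite at a function of finite risk.*

Lin also treats losses that satisfy assumption 1 only on an interval. We use a slightly weaker form of his condition, in which the last two inequalities need not be strict.

Assumption 1′: for some $0<a<\infty$, we have $V(z)<V(-z)$ for $0<z\le a$, while $V(z)\ge V(a)$ and $V(-z)\ge V(-a)$ for $z>a$.

**Theorem 2.2** (cf. Lin, 2002, Theorem 3.2) *Theorem 2.1 remains true with assumption 1′ in place of assumption 1.*

## 3 A bound on the generalization error

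Lin obtains rates of convergence from his Lemma 4.1, which bounds the excess generalization error of $f$ by its distance from $\bar f$. That lemma assumes $V''>0$ everywhere. A local condition is enough:

3. $V(z)=V(0)+V'(0)z+O(z^2)$ as $z\to0$.

Assumptions 1 (or 1′) and 2 imply that $b=-V'(0)$ is positive, since $V'(0)$ is the limit of $\{V(z)-V(-z)\}/(2z)$. By assumption 3, every sufficiently small $\kappa>0$ then satisfies

$$|V(z)-V(0)+bz|\le bz^2/\kappa\qquad\text{for } |z|\le\kappa. \tag{2}$$

Fix such a $\kappa$, which depends only on $V$.

**Proposition 3.1** *Suppose $V$ satisfies assumptions 1 (or 1′), 2 and 3, and let $\bar f$ be a global minimizer of $L$. Then $|\bar f|\ge\kappa|2p-1|/5$ a.s., and every real-valued measurable $f$ satisfies*

$$R[\operatorname{sign}(f)]-R^*\le\frac5\kappa\,E|f-\bar f|\le\frac5\kappa\,\{E(f-\bar f)^2\}^{1/2}.$$

*Here the rule $\operatorname{sign}(f)$ may assign either label where $f=0$.*

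**Remark 3.1** *Assumption 3 holds whenever $V''(0)$ exists, so the proposition contains Lin's lemma. It also covers the hinge loss and the normalized sigmoid loss, which he handles separately through their explicit minimizers.*

## 4 Summary and discussion

Lin's proof of Theorem 2.1 has four steps:

- It asserts that $\bar f(\mathbf x)$ minimizes $p(\mathbf x)V(z)+[1-p(\mathbf x)]V(-z)$ over all $z$.
- It differentiates this function to exclude $\bar f(\mathbf x)=0$.
- It compares the values at $\bar f(\mathbf x)$ and $-\bar f(\mathbf x)$.
- It reads off the sign in each of the cases $p>1/2$ and $p<1/2$.

The first step is true almost surely, but it needs an argument that the original omits. Each competing value $z$ has its own exceptional null set, there are uncountably many such values, and $V$ may be discontinuous. One must either reduce to countably many competitors or use a theorem on interchanging minimization and integration. For a theorem of this kind, under lower semicontinuity, see Rockafellar and Wets (1998, Theorem 14.60).

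Our proof removes the first and fourth steps. The first is unnecessary because on the set where $\bar f$ vanishes, one constant perturbation of $u$ serves all $\mathbf x$ at once. The resulting risk is a fixed linear combination of $V(t)$ and $V(-t)$ plus a constant, so nothing is differentiated under an integral sign. The fourth step is absorbed by writing $f=su$.

The original proof is already short, and we keep its two comparisons. Each uses one assumption, and neither assumption can be dropped. If $e^{-z}$ is redefined to be $0$ at $\pm z_0$ for some $z_0>0$, then assumption 1 fails only at $z_0$, and $\bar f\equiv-z_0$ is a minimizer for every distribution. If $V(z)=z^2$ for $z\ge0$ and $V(z)=2z^2$ for $z<0$, then assumption 1 holds, $V'(0)=0$, and $\bar f\equiv0$ is always a minimizer.

For the bound in section 3, Lin solves the stationarity equation for $p$, uses convexity to show that a denominator is nonzero, and studies the resulting quotient near zero. We replace this by one more comparison on a set. The final passage to $R$ follows Lin and Devroye, Györfi, and Lugosi (1996, Theorem 2.2).

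## 5 Proofs

**Proof of Theorem 2.1:** Write $\bar f=su$. We must show that $u>0$ a.s.

Replace $u$ by $|u|$. The second term of (1) is unchanged, and by assumption 1 the first strictly decreases where $u<0$. (The new risk is defined, since the same comparison for $\max(V,0)$ shows that the positive part of the loss stays integrable.) As $L(\bar f)$ is finite and minimal, $u\ge0$ a.s.

Next replace $u$ by a real constant $t$ on $Z=\{u=0\}$. By (1), the contribution of $Z$ to the risk becomes

$$E(w1_Z)\,V(t)+E(m1_Z)\,\{V(t)+V(-t)\}.$$

This is smallest at $t=0$, so its derivative there, $E(w1_Z)V'(0)$, vanishes. Since $V'(0)\ne0$ and $w>0$, we get $P(Z)=0$. ∎

**Proof of Theorem 2.2:** Truncating $\bar f$ to $[-a,a]$ preserves its sign and, by assumption 1′, does not increase $V(Y\bar f)$ for either value of $Y$. The truncated function is therefore also a global minimizer. The preceding proof applies to it, and uses $V(z)<V(-z)$ only for $0<z\le a$. ∎

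**Proof of Proposition 3.1:** By (2) and $w+2m=1$, the right side of (1) is within $bu^2/\kappa$ of $V(0)-bwu$ whenever $|u|\le\kappa$. Write $\bar f=su$, and let $C=\{|u|<\kappa w/5\}$. On $C$, the conditional risk of $\bar f$ is at least

$$V(0)-\left(\tfrac15+\tfrac1{25}\right)b\kappa w^2=V(0)-\tfrac6{25}\,b\kappa w^2.$$

If $u$ is replaced by $\kappa w/2$ on $C$, the loss there remains bounded, and the conditional risk is at most

$$V(0)-\left(\tfrac12-\tfrac14\right)b\kappa w^2=V(0)-\tfrac14\,b\kappa w^2.$$

This is strictly smaller, so $P(C)=0$. Since $u>0$ a.s. by Theorem 2.1 or 2.2, we have $u\ge\kappa w/5$ a.s.

Let $D$ be the event that the rule $\operatorname{sign}(f)$ differs from $s$. The conditional error probability of this rule is $m+w$ on $D$ and $m$ elsewhere, so $R[\operatorname{sign}(f)]-R^*=E(w1_D)$. On $D$ we have $sf\le0$, and hence

$$|f-\bar f|=u-sf\ge\kappa w/5.$$

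Taking expectations gives the first bound. The second is the Cauchy–Schwarz inequality. ∎

## References

[1] Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. (2006), "Convexity, Classification, and Risk Bounds," *Journal of the American Statistical Association*, 101, 138–156.

[2] Charoenphakdee, N., Lee, J., and Sugiyama, M. (2019), "On Symmetric Losses for Learning from Corrupted Labels," in *Proceedings of the 36th International Conference on Machine Learning*. arXiv:1901.09314.

[3] Devroye, L., Györfi, L., and Lugosi, G. (1996), *A Probabilistic Theory of Pattern Recognition*, Springer, New York.

[4] Ghosh, A., Manwani, N., and Sastry, P. S. (2015), "Making Risk Minimization Tolerant to Label Noise," *Neurocomputing*, 160, 93–107. arXiv:1403.3610.

[5] Lin, Y. (2002), "A Note on Margin-based Loss Functions in Classification," Technical Report 1044 (revised), Department of Statistics, University of Wisconsin, Madison. A version appeared in *Statistics & Probability Letters*, 68 (2004), 73–82. Theorem numbers cited here are those of the report.

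[6] Patrini, G., Nielsen, F., Nock, R., and Carioni, M. (2016), "Loss Factorization, Weakly Supervised Learning and Label Noise Robustness," in *Proceedings of the 33rd International Conference on Machine Learning*. arXiv:1602.02450.

[7] Rockafellar, R. T., and Wets, R. J.-B. (1998), *Variational Analysis*, Springer, Berlin.

[8] Zhang, T. (2004), "Statistical Behavior and Consistency of Classification Methods Based on Convex Risk Minimization," *Annals of Statistics*, 32, 56–85.
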